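\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W_\Phi}
\newcommand{\md}{\mathrm d}
\newcommand{\opi}{\overline\pi_\beta}
\newcommand{\hF}{\widehat F}

\title{A short proof of the nonasymptotic Wasserstein-2 bound for\\
Stochastic Gradient Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
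\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Akyildiz and Sabanis: for a
dissipative nonconvex potential, the law of stochastic gradient Hamiltonian Monte Carlo
(SGHMC) with step-size $\eta$ stays within $\mathcal O(\eta^{1/4})$ of the target in
Wasserstein-2 distance, up to an exponentially decaying term. Earlier proofs rest on a
uniform fourth-moment bound for the algorithm and on the reflection-coupling theorem of
Eberle, Guillin and Zimmer. We use neither. We measure the error with an asymmetric
transport cost, which contracts by one application of Girsanov's theorem and whose
perturbation involves only second moments of the algorithm. The proof covers the whole
original range of step-sizes, gives explicit constants, and needs weaker assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the task of sampling from
\[
\pi_\beta(\md\theta)\propto \exp(-\beta U(\theta))\,\md\theta,\qquad \theta\in\bR^d,
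\]
where $\beta>0$ and the gradient $h:=\nabla U$ is accessible only through an unbiased
estimator $H(\theta,X)$. The task occurs in Bayesian inference with subsampled data
\citep{WT}. It also occurs in nonconvex optimization, since $\pi_\beta$ concentrates near
the minimizers of $U$ as $\beta$ grows \citep{RRT}.

One approach starts from the underdamped Langevin diffusion with friction $\gamma>0$,
\begin{equation}\label{eq:sde}
\md\theta_t=V_t\,\md t,\qquad
\md V_t=-(\gamma V_t+h(\theta_t))\,\md t+\sigma\,\md B_t,\qquad \sigma:=\sqrt{2\gamma/\beta}.
\end{equation}
It preserves the measure
$\opi(\md\theta,\md v)\propto\exp(-\beta U(\theta)-\beta|v|^2/2)\,\md\theta\,\md v$, whose
first marginal is $\pi_\beta$. An Euler step of size $\eta$, with $H$ in place of $h$, gives
the SGHMC algorithm \citep{CFG}:
\begin{equation}\label{eq:sghmc}
\theta^\eta_{n+1}=\theta^\eta_n+\eta V^\eta_n,\qquad
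V^\eta_{n+1}=V^\eta_n-\eta\big(\gamma V^\eta_n+H(\theta^\eta_n,X_{n+1})\big)
+\sigma\sqrt\eta\,\xi_{n+1}.
\end{equation}
Here $(\theta_0^\eta,V_0^\eta)=(\theta_0,v_0)$, the $X_n$ are the data, and the $\xi_n$ are
independent standard Gaussian vectors.

Without any convexity assumption, \citet[Theorem~2.1]{AS} proved that
\begin{equation}\label{eq:AS}
W_2\big(\cL(\theta_n^\eta,V_n^\eta),\opi\big)\le
C_1^\star\eta^{1/2}+C_2^\star\eta^{1/4}+C_3^\star e^{-C_4^\star\eta n}
\end{equation}
for all $n$ and all $\eta$ up to an explicit threshold $\eta_{\max}$. This paper gives a
simpler proof of \eqref{eq:AS}. Apart from the invariance of $\opi$, it uses only textbook
facts from stochastic calculus and optimal transport. Section~\ref{sec:related} compares the
two proofs.

\medskip\noindent\textbf{Notation.}
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm,
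$\cL(Y)$ for the law of $Y$, $\|Y\|_2:=(\bE|Y|^2)^{1/2}$, and $\mu(f):=\int f\,\md\mu$. The
symbols $\wedge$ and $\vee$ denote minimum and maximum. For a continuous cost $\Phi\ge0$, put
\[
\cW(\mu,\nu):=\inf\{\bE\Phi(Y,Z):\ Y\sim\mu,\ Z\sim\nu\}.
\]
The choice $\Phi(y,z)=|y-z|^2$ gives $W_2(\mu,\nu)^2$.

\section{Main results and overview}\label{sec:main}
Throughout, $H:\bR^d\times\bR^m\to\bR^d$ is measurable, and $(\theta_0,v_0)$, $(X_n)_{n\ge0}$
and $(\xi_n)_{n\ge1}$ are independent. We assume only those consequences of the hypotheses
of \citet{AS} that the proof uses.

\begin{assumption}\label{as:pos}
The potential $U$ is continuously differentiable and $U\ge0$.
\end{assumption}

\begin{assumption}\label{as:lip}
There are $L>0$ and $G\ge0$ such that, for all $\theta,\theta'\in\bR^d$,
\[
|h(\theta)-h(\theta')|\le L|\theta-\theta'|,\qquad \|H(\theta,X_0)\|_2\le L|\theta|+G.
\]
\end{assumption}

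\begin{assumption}\label{as:iid}
The $X_n$ are i.i.d., $\bE H(\theta,X_0)=h(\theta)$ for all $\theta$, and $\theta_0,v_0$ are
square integrable.
\end{assumption}

\begin{assumption}\label{as:diss}
There are $a,b>0$ such that $\langle\theta,h(\theta)\rangle\ge a|\theta|^2-b$ for all $\theta$.
\end{assumption}

The admissible step-sizes are those not exceeding
\[
\bar\eta:=\min\Big\{1,\ \frac{\gamma}{2(L+\gamma^2)},\ \frac{a\gamma}{6L^2}\Big\}.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:pos}--\ref{as:diss}, for all $0<\eta\le\bar\eta$ and $n\ge0$,
\[
W_2\big(\cL(\theta_n^\eta,V_n^\eta),\opi\big)\le C_2^\star\eta^{1/4}+C_3^\star e^{-C_4^\star\eta n}.
\]
The positive constants $C_2^\star,C_3^\star,C_4^\star$ are given in \eqref{eq:final} and
depend on neither $\eta$ nor $n$.
\end{thm}
\begin{proof} See Section~\ref{sec:proof}. \end{proof}

The original theorem is a special case.

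\begin{cor}[{\citealp[Theorem~2.1]{AS}}]\label{cor:AS}
Suppose that Assumptions~\ref{as:pos} and~\ref{as:iid} hold, that $\theta_0,v_0$ have fourth
moments, and that for some $L_1,L_2,\rho>0$ and all $\theta,\theta',x,x'$,
\begin{align*}
|H(\theta,x)-H(\theta',x)|&\le L_1(1+|x|)^\rho|\theta-\theta'|,\\
|H(\theta,x)-H(\theta,x')|&\le L_2(1+|x|+|x'|)^\rho(1+|\theta|)|x-x'|,\\
\langle H(\theta,x),\theta\rangle&\ge\langle\theta,\mathsf A(x)\theta\rangle-\mathsf b(x).
\end{align*}
Here $C_\rho:=\bE(1+|X_0|)^{4(\rho+1)}<\infty$, the matrices $\mathsf A(x)$ are symmetric and
positive semidefinite, $\bE\mathsf A(X_0)$ has least eigenvalue $a>0$, and
$\bE\mathsf b(X_0)=b>0$. Then \eqref{eq:AS} holds for all $n\ge0$ and all
$0<\eta\le\eta_{\max}$, where $\eta_{\max}$ is the threshold of that paper. One may take any
$C_1^\star>0$, together with the constants of Theorem~\ref{thm:main}.
\end{cor}
\begin{proof} See Section~\ref{sec:cor}. \end{proof}

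\begin{rem}\label{rem:dim}
Fix $a,b,L,G,U(0),\gamma,\beta$ and let $\bE|(\theta_0,v_0)|^2=\mathcal O(d)$. Then
\eqref{eq:final} shows that $C_2^\star$, $C_3^\star$ and $1/C_4^\star$ are at most
$e^{\mathcal O(d)}$, as in \citet{AS}. We have not optimized the coefficient in the exponent.
For sharp dependence of the mixing rate on $\gamma$ and $L$, the method of \citet{EGZ}
remains preferable.
\end{rem}

\subsection{Related work and contributions}\label{sec:related}
Nonconvex bounds for \eqref{eq:sghmc} were obtained by \citet{GGZ}, whose error grows with
$n$, and by \citet{CR}, whose error is uniform in $n$ but contains a gradient-noise term that
does not vanish with $\eta$. The bound \eqref{eq:AS} has neither defect. \citet{LNZ} extended
it to discontinuous $H$ with the same proof structure. Higher-order $W_1$ bounds for
underdamped schemes are known under strong convexity at infinity \citep{SW,LWY}, a condition
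that Assumption~\ref{as:diss} does not imply.

The proof of \citet{AS} splits the error into three terms by means of auxiliary processes.
Besides second-moment and finite-time estimates, it has two substantial inputs. The first is
the contraction theorem of \citet{EGZ}, proved with a regularized combination of reflection
and synchronous couplings and a specially constructed concave function. The second is a
uniform fourth-moment bound for the algorithm \citep[Lemma~3.4]{AS}, which takes several
pages. That bound is needed to control the semimetric of \citet{EGZ} by $W_2$ in a
telescoping sum, through a lemma of \citet{CR}.

We remove both inputs and replace the decomposition by one scalar recursion. Our contribution
is the cost of Definition~\ref{def:cost}, which makes this possible. Its Lipschitz constant in
the first argument grows linearly in that argument and quadratically only in the second. We
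keep the law $\opi$ in the second argument throughout, so fourth moments are needed for the
diffusion alone, where they take one line. Moreover, the cost is dominated by a weighted total
variation cost, so a maximal coupling contracts it at both small and large distances.

The other ideas are known, and we prove the forms we need. The Lyapunov function is that of
\citet{MSH} and \citet{EGZ}, with one term dropped. The change of measure in
Lemma~\ref{lem:gir}, including its cubic path, is due to \citet{GW}. The large-distance case
of Theorem~\ref{thm:contr} follows the proof of Harris' theorem by \citet{HM}. Weighting a
truncated distance by a Lyapunov function, and treating near and far points separately, comes
from \citet{HMS}; see \citet{Evans} for a Wasserstein Harris theorem applied to
\eqref{eq:sde}. Theorem~\ref{thm:local} is the usual strong error estimate, and corresponds to
Theorem~4.1 of \citet{AS}. Finally, the principle that a contraction turns a finite-time error
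into a uniform one is developed by \citet{RS}, \citet{JM}, \citet{GM} and \citet{SS}, among
others.

\section{Preliminaries}\label{sec:prelim}
In this section and the next, Assumptions~\ref{as:pos}--\ref{as:diss} hold and
$0<\eta\le\bar\eta$ is fixed. The lemmas are proved in Appendix~\ref{app:prelim}.

Write $z=(\theta,v)$, $Y_n:=(\theta_n^\eta,V_n^\eta)$ and $\mu_n:=\cL(Y_n)$. With
\[
F(z):=(v,-\gamma v-h(\theta)),\qquad \hF(z,x):=(v,-\gamma v-H(\theta,x)),
\]
the diffusion $Z_t=(\theta_t,V_t)$ and the algorithm become
\[
\md Z_t=F(Z_t)\,\md t+\sigma(0,\md B_t),\qquad
Y_{n+1}=Y_n+\eta\hF(Y_n,X_{n+1})+\sigma\sqrt\eta\,(0,\xi_{n+1}).
\]
Since $F$ is Lipschitz, the diffusion is well posed. Its semigroup $(P_t)$ satisfies
$\opi P_t=\opi$ (\citealp[Proposition~6.1]{Pav}; see also \citealp[Section~1]{EGZ}). We work
with blocks of $T$ steps, where
\[
T:=\lceil1/\eta\rceil,\qquad \tau:=\eta T\in[1,2],\qquad P:=P_\tau .
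\]
The Lyapunov function is
\[
\cV(z):=1+U(\theta)+Q(z),\qquad Q(z):=\tfrac14|\gamma\theta+v|^2+\tfrac14|v|^2 .
\]
The single constant $\ell:=4+\gamma+\gamma^2+8\gamma^{-2}+L+G+U(0)$ serves in all the
pointwise bounds.

\begin{lem}\label{lem:basic}
The map $F$ is $\ell$-Lipschitz and, for all $z\in\bR^{2d}$,
\begin{gather*}
\ell^{-1}(1+|z|^2)\le\cV(z)\le\ell(1+|z|^2),\qquad |\nabla\cV(z)|\le\ell(1+|z|),\qquad
|\nabla_v\cV(z)|^2\le2\cV(z),\\
|F(z)|^2\le\bE|\hF(z,X_0)|^2\le\ell^3\cV(z).
\end{gather*}
\end{lem}

The moment bounds involve the constants
\[
c:=\frac{\gamma(a\wedge1)}{4\ell}\le1,\qquad
A:=\ell+\frac{\gamma b+2G^2+2\sigma^2d}{c},\qquad A_0:=A\vee\bE\cV(Y_0).
\]

\begin{lem}\label{lem:mom}
For $t\ge0$ and $i\in\{1,2\}$, we have $P_t(\cV^i)\le e^{-ct}\cV^i+(1-e^{-ct})A^i$ and
$\opi(\cV^i)\le A^i$. Moreover, $(\mu_nP_t)(\cV)\le A_0$ for all $n\ge0$ and $t\ge0$.
\end{lem}

The next lemma expresses the transition law from $y$ as a reweighting of the law from $z$.
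Put $\kappa:=4\ell^2/\sigma^2$.

\begin{lem}\label{lem:gir}
Let $y,z\in\bR^{2d}$, and let $(Z_t)$ be the diffusion started at $z$. There is a random
variable $R>0$ such that $\bE R=1$, $\bE R^2\le e^{\kappa|y-z|^2}$, and
$Pf(y)=\bE[Rf(Z_\tau)]$ for every measurable $f\ge0$.
\end{lem}

We can now introduce the cost.

\begin{defn}\label{def:cost}
Let $K:=2Ae^{8\kappa\ell A}$, $M:=\ell+6\sqrt\kappa$ and $w:=K+\cV$. Define
\[
\Phi(y,z):=w(y)-w(z)+2\,\big(1\wedge M|y-z|\big)\,w(z).
\]
\end{defn}

If $1\wedge M|y-z|$ is replaced by $\mathbf 1_{\{y\ne z\}}$, the formula becomes the weighted
total variation cost $\mathbf 1_{\{y\ne z\}}(w(y)+w(z))$. Thus $\Phi$ is a continuous version
of that cost in which the cutoff multiplies $w(z)$ alone.

\begin{lem}\label{lem:cost}
For all $y,y',z\in\bR^{2d}$,
\begin{gather}
\Phi(y,z)\ge M|y-z|\,w(z)\quad\text{if }M|y-z|<1,\label{eq:near}\\
\frac{|y-z|^2}{2\ell}\le\Phi(y,z)\le\mathbf 1_{\{y\ne z\}}\big(w(y)+w(z)\big),\label{eq:sand}\\
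\Phi(y,z)\le\Phi(y',z)+|y-y'|\,\big(\ell(1+|y|+|y'|)+2Mw(z)\big).\label{eq:pert}
\end{gather}
\end{lem}

Finally, we recall three standard facts for continuous nonnegative costs
\citep[Theorem~4.1, the gluing lemma of Chapter~1, and Theorem~4.8]{Vil}. Optimal couplings
exist. Couplings of $(\mu,\mu')$ and of $(\mu',\nu)$ can be realized by a single triple of
random variables. The optimal cost is convex, so that for a Markov kernel $P$ and any coupling
$\Gamma$ of $\mu$ and $\nu$,
\begin{equation}\label{eq:convex}
\cW(\mu P,\nu P)\le\int\cW\big(P(y,\cdot),P(z,\cdot)\big)\,\Gamma(\md y,\md z).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We derive a recursion for $\varepsilon_n:=\cW(\mu_n,\opi)$ from two statements about one
block. The first says that the algorithm follows the diffusion.

\begin{thm}\label{thm:local}
For all $n\ge0$, we have $W_2(\mu_{n+T},\mu_nP)\le C_0\sqrt\eta$, where
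$C_0:=5\ell^3e^{2\ell}\sqrt{A_0}$.
\end{thm}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

The second says that the diffusion contracts the cost.

\begin{thm}\label{thm:contr}
For all probability measures $\mu,\nu$ on $\bR^{2d}$, we have
$\cW(\mu P,\nu P)\le(1-\delta)\,\cW(\mu,\nu)$, where $\delta:=c/(8K)$.
\end{thm}
\begin{proof} See Appendix~\ref{app:contr}. \end{proof}

By \eqref{eq:sand} and Lemma~\ref{lem:mom}, $\varepsilon_n\le2(K+A_0)$ for every $n$. Since
$\opi P=\opi$, the two theorems and gluing provide $Y\sim\mu_{n+T}$, $Y'\sim\mu_nP$ and
$Z\sim\opi$ with
\[
\|Y-Y'\|_2\le C_0\sqrt\eta,\qquad \bE\Phi(Y',Z)\le(1-\delta)\varepsilon_n .
\]
Lemmas~\ref{lem:basic} and~\ref{lem:mom} give $\|Y\|_2,\|Y'\|_2\le\sqrt{\ell A_0}$ and
$\|w(Z)\|_2\le K+A\le3K/2$. Take expectations in \eqref{eq:pert} and apply the
Cauchy--Schwarz inequality:
\begin{equation}\label{eq:rec}
\varepsilon_{n+T}\le\bE\Phi(Y,Z)\le(1-\delta)\varepsilon_n+C\sqrt\eta,
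\qquad C:=3C_0\big(\ell^2\sqrt{A_0}+MK\big).
\end{equation}
Iterate \eqref{eq:rec} $\lfloor n/T\rfloor$ times. As $\lfloor n/T\rfloor\ge\eta n/2-1$ and
$e^\delta\le2$, we get
\[
\varepsilon_n\le\frac{C}{\delta}\sqrt\eta+4(K+A_0)e^{-\delta\eta n/2}.
\]
By \eqref{eq:sand}, $W_2(\mu_n,\opi)^2\le2\ell\varepsilon_n$. Taking square roots proves
Theorem~\ref{thm:main} with
\begin{equation}\label{eq:final}
C_2^\star=\sqrt{2\ell C/\delta},\qquad C_3^\star=\sqrt{8\ell(K+A_0)},\qquad C_4^\star=\delta/4 .
\end{equation}

\section{Proof of Corollary~\ref{cor:AS}}\label{sec:cor}
We check the assumptions and compare the two thresholds. Put $L:=L_1\sqrt{C_\rho}$ and
$G:=|H(0,0)|+L_2\sqrt{C_\rho}$. The first two conditions on $H$ give
\[
\|H(\theta,X_0)-H(\theta',X_0)\|_2\le L|\theta-\theta'|,\qquad \|H(0,X_0)\|_2\le G,
\]
and hence Assumption~\ref{as:lip}. Taking expectations in the third gives
Assumption~\ref{as:diss}.

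The threshold $\eta_{\max}$ is defined as a minimum of five numbers, two of which are $1$ and
$\gamma\lambda/(2K_1)$. The values of $\lambda$ and $K_1$, fixed in the proofs of Lemmas~B.5
and~3.2 of \citet{AS}, are
\begin{gather*}
\lambda=\min\Big\{\frac14,\ \frac{a}{(1+2b)L_1\bE(1+|X_0|)^\rho+\gamma^2/2}\Big\},\\
K_1=\frac{1}{1-2\lambda}\max\Big\{4L_1C_\rho+2(1-\lambda)\gamma^2+2\gamma,\
\frac{16L_1^2C_\rho+8\gamma L_1^2C_\rho^2}{\gamma^2}\Big\}.
\end{gather*}
Since $C_\rho\ge1$, we have $K_1\ge L+\gamma^2$ and $K_1\ge16L^2/\gamma^2$. Pair these with
$\lambda\le1/4$ and $\lambda\le2a/\gamma^2$, respectively, to obtain
\[
\eta_{\max}\le\min\Big\{1,\ \frac{\gamma}{8(L+\gamma^2)},\ \frac{a\gamma}{16L^2}\Big\}\le\bar\eta .
\]
Theorem~\ref{thm:main} therefore applies to every $\eta\le\eta_{\max}$, and \eqref{eq:AS}
follows.

\section{Conclusions}
The bound of \citet{AS} follows from one Lyapunov inequality, one change of measure and one
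Gr\"onwall estimate. The cost $\Phi$ joins them in the recursion \eqref{eq:rec} and places
the quadratic weight on the stationary law. As a result, second moments of the initial
condition and of the stochastic gradient suffice, and $H$ need not be continuous. We make no
claim that the exponent $1/4$ is optimal.

\begin{thebibliography}{99}\small

\bibitem[Akyildiz and Sabanis(2024)]{AS}
\"O.~D. Akyildiz and S.~Sabanis. Nonasymptotic analysis of stochastic gradient Hamiltonian
Monte Carlo under local conditions for nonconvex optimization. \emph{J. Mach. Learn. Res.},
25, 2024. arXiv:2002.05465.

\bibitem[Chau and R\'asonyi(2022)]{CR}
H.~N. Chau and M.~R\'asonyi. Stochastic gradient Hamiltonian Monte Carlo for non-convex
learning. \emph{Stochastic Process. Appl.}, 149:341--368, 2022.

\bibitem[Chen et~al.(2014)]{CFG}
T.~Chen, E.~Fox, and C.~Guestrin. Stochastic gradient Hamiltonian Monte Carlo. In
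\emph{ICML}, 2014.

\bibitem[Eberle et~al.(2019)]{EGZ}
A.~Eberle, A.~Guillin, and R.~Zimmer. Couplings and quantitative contraction rates for
Langevin dynamics. \emph{Ann. Probab.}, 47(4):1982--2010, 2019.

\bibitem[Evans(2018)]{Evans}
J.~Evans. Hypocoercivity in Wasserstein-1 for the kinetic Fokker--Planck equation via
Malliavin calculus. arXiv:1810.01324, 2018.

\bibitem[Gao et~al.(2022)]{GGZ}
X.~Gao, M.~G\"urb\"uzbalaban, and L.~Zhu. Global convergence of stochastic gradient
Hamiltonian Monte Carlo for nonconvex stochastic optimization: nonasymptotic performance
bounds and momentum-based acceleration. \emph{Oper. Res.}, 70(5):2931--2947, 2022.

\bibitem[Glatt-Holtz and Mondaini(2023)]{GM}
N.~E. Glatt-Holtz and C.~F. Mondaini. Long-term accuracy of numerical approximations of SPDEs
with the stochastic Navier--Stokes equations as a paradigm. arXiv:2302.01461, 2023.

\bibitem[Guillin and Wang(2012)]{GW}
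A.~Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient
estimate and Harnack inequality. \emph{J. Differential Equations}, 253(1):20--40, 2012.

\bibitem[Hairer and Mattingly(2011)]{HM}
M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains.
In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117.
Birkh\"auser, 2011.

\bibitem[Hairer et~al.(2011)]{HMS}
M.~Hairer, J.~C. Mattingly, and M.~Scheutzow. Asymptotic coupling and a general form of
Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related
Fields}, 149:223--259, 2011.

\bibitem[Johndrow and Mattingly(2017)]{JM}
J.~E. Johndrow and J.~C. Mattingly. Error bounds for approximations of Markov chains used in
Bayesian sampling. arXiv:1711.05382, 2017.

\bibitem[Liang et~al.(2024)]{LNZ}
L.~Liang, A.~Neufeld, and Y.~Zhang. Non-asymptotic convergence analysis of the stochastic
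gradient Hamiltonian Monte Carlo algorithm with discontinuous stochastic gradient with
applications to training of ReLU neural networks. arXiv:2409.17107, 2024.

\bibitem[Lyu et~al.(2026)]{LWY}
W.~Lyu, X.~Wang, and B.~Yang. A unified framework for Wasserstein convergence of ULMC methods
beyond log-concavity: old and new. arXiv:2609.20713, 2026.

\bibitem[Mattingly et~al.(2002)]{MSH}
J.~C. Mattingly, A.~M. Stuart, and D.~J. Higham. Ergodicity for SDEs and approximations:
locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.},
101(2):185--232, 2002.

\bibitem[Pavliotis(2014)]{Pav}
G.~A. Pavliotis. \emph{Stochastic Processes and Applications}. Springer, 2014.

\bibitem[Raginsky et~al.(2017)]{RRT}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient
Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem[Rudolf and Schweizer(2018)]{RS}
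D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via Wasserstein distance.
\emph{Bernoulli}, 24(4A):2610--2639, 2018.

\bibitem[Schuh and Souttar(2024)]{SS}
K.~Schuh and I.~Souttar. Conditions for uniform in time convergence: applications to
averaging, numerical discretisations and mean-field systems. arXiv:2412.05239, 2024.

\bibitem[Schuh and Whalley(2024)]{SW}
K.~Schuh and P.~A. Whalley. Convergence of kinetic Langevin samplers for non-convex
potentials. arXiv:2405.09992, 2024.

\bibitem[Villani(2009)]{Vil}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Welling and Teh(2011)]{WT}
M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In
\emph{ICML}, 2011.

\end{thebibliography}

\appendix

\section{Proofs of the preliminary results}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:basic}}
The lower bound on $\cV$ follows from $U\ge0$, $|v|^2\le4Q$ and $\gamma^2|\theta|^2\le8Q$.
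The Hessian of $Q$ has norm at most $1+\gamma^2/2$, and $|h(\theta)|\le L|\theta|+G$. Hence
$|\nabla\cV(z)|\le G+(L+1+\gamma^2)|z|$, and integrating from $\cV(0)=1+U(0)$ gives the upper
bound on $\cV$. Next, $|\nabla_v\cV|^2=\frac14|(\gamma\theta+v)+v|^2\le2Q$. Finally, $F$ is
$(1+\gamma+L)$-Lipschitz, $F(z)=\bE\hF(z,X_0)$, and
$\|\hF(z,X_0)\|_2\le(1+\gamma+L)|z|+G\le\ell\sqrt{1+|z|^2}$. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}
Let $\cA=\langle F,\nabla\rangle+\frac{\sigma^2}{2}\Delta_v$ be the generator. The drift of
$\gamma\theta+v$ is $-h(\theta)$, so
\[
\cA\cV=\langle h,v\rangle-\tfrac12\langle\gamma\theta+v,h\rangle
-\tfrac12\langle v,\gamma v+h\rangle+\tfrac12\sigma^2d
=-\tfrac\gamma2\big(\langle\theta,h\rangle+|v|^2\big)+\tfrac12\sigma^2d .
\]
Put $D:=\frac\gamma4(a|\theta|^2+|v|^2)$, and note that $D\ge c\ell|z|^2\ge c(\cV-\ell)$.
Assumption~\ref{as:diss} gives $\cA\cV\le-2D+\frac12(\gamma b+\sigma^2d)$. By the definition
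of $A$,
\begin{equation}\label{eq:drift}
\cA\cV+D+2G^2+\sigma^2\le-c(\cV-A).
\end{equation}

\emph{The diffusion.} By \eqref{eq:drift}, $\cA\cV\le-c(\cV-A)$ and
\[
\cA(\cV^2)=2\cV\cA\cV+\sigma^2|\nabla_v\cV|^2\le2\cV(\cA\cV+\sigma^2)
\le-2c\cV(\cV-A)\le-c(\cV^2-A^2).
\]
It\^o's formula for $e^{ct}(\cV^i(Z_t)-A^i)$ now gives the bound on $P_t(\cV^i)$. The formula
applies because $t\mapsto U(\theta_t)$ is $C^1$ and $Q$ is smooth. The stochastic integral is
a martingale because, $F$ being Lipschitz, the diffusion started at a point has moments of
all orders, bounded on finite time intervals. By invariance,
$\opi(\cV^i\wedge N)\le\opi\big((e^{-ct}\cV^i+A^i)\wedge N\big)$. Letting $t\to\infty$ and
then $N\to\infty$ yields $\opi(\cV^i)\le A^i$.

\emph{The algorithm.} We have
$U(\theta+\eta v)\le U(\theta)+\eta\langle h,v\rangle+\frac L2\eta^2|v|^2$. The quadratic form
$Q$ satisfies $Q(z+z')=Q(z)+\langle\nabla Q(z),z'\rangle+Q(z')$, and
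\[
Q(\hF)=\tfrac14|H|^2+\tfrac14|\gamma v+H|^2\le\tfrac34|H|^2+\tfrac12\gamma^2|v|^2 .
\]
The Gaussian increment is centered and independent of $\hF$, so it contributes
$\frac12\eta\sigma^2d$. Using $\bE\hF=F$ and $\bE|H|^2\le2L^2|\theta|^2+2G^2$, we obtain
\begin{align*}
\bE[\cV(Y_{n+1})\mid Y_n=z]
&\le\cV+\eta\cA\cV+\eta^2\Big(\tfrac12(L+\gamma^2)|v|^2+\tfrac32L^2|\theta|^2+\tfrac32G^2\Big)\\
&\le\cV+\eta\big(\cA\cV+D+2G^2\big)\le(1-c\eta)\cV+c\eta A .
\end{align*}
The second line uses $\eta\le\bar\eta$ and then \eqref{eq:drift}. Since $c\eta\le1$, induction
gives $\mu_n(\cV)\le A_0$. The bound on $P_t\cV$ then gives $(\mu_nP_t)(\cV)\le A_0$. \qed

\subsection{Proof of Lemma~\ref{lem:gir}}
Write $y-z=(p,q)$ and $r=|y-z|$. Let $g(t):=(1-t)^2((1+2t)p+tq)$ on $[0,1]$, and $g:=0$
afterwards. For $t<1$,
\[
g'(t)=6t(t-1)p+(1-t)(1-3t)q,\qquad g''(t)=(12t-6)p+(6t-4)q .
\]
Thus $(g,g')$ is Lipschitz, starts at $y-z$ and vanishes from time $1$ on, with
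$|g|,|g'|\le2r$ and $|g''|\le8r$. The process $\widetilde Z:=Z+(g,g')$ starts at $y$ and
satisfies $\widetilde Z_\tau=Z_\tau$. It solves \eqref{eq:sde} with $\md B_t$ replaced by
$\md B_t+u_t\,\md t$, where
\[
\sigma u_t:=g''(t)+\gamma g'(t)+h(\theta_t+g(t))-h(\theta_t).
\]
The process $u$ is adapted and vanishes after time $1$. Also
$\sigma|u_t|\le(8+2\gamma+2L)r\le2\ell r$, that is, $|u_t|^2\le\kappa r^2$. Set
\[
R:=\exp\Big(-\int_0^1\langle u_t,\md B_t\rangle-\frac12\int_0^1|u_t|^2\,\md t\Big).
\]
As $u$ is bounded, Girsanov's theorem shows that $\bE R=1$ and that $B+\int_0^\cdot u_t\,\md t$
is a Brownian motion under $R\,\md\mathbb P$. Uniqueness in law for \eqref{eq:sde} gives
$Pf(y)=\bE[Rf(\widetilde Z_\tau)]=\bE[Rf(Z_\tau)]$. Finally, $R^2$ is the product of
$\exp(\int_0^1|u_t|^2\,\md t)\le e^{\kappa r^2}$ and the analogue of $R$ for $2u$, which has
mean one. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}
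Let $r=|y-z|$. Since $K\ge2\ell$, we have $2+|z|\le2+\sqrt{\ell\cV(z)}\le w(z)$. If $Mr<1$,
then $r<1$, and the gradient bound of Lemma~\ref{lem:basic} gives
$|w(y)-w(z)|\le\ell(2+|z|)r\le Mrw(z)$. This proves \eqref{eq:near}, and so $\Phi(y,z)\ge r^2$
in this case. If $Mr\ge1$, then
\[
\Phi(y,z)=w(y)+w(z)\ge(|y|^2+|z|^2)/\ell\ge r^2/(2\ell).
\]
The upper bound in \eqref{eq:sand} follows from $1\wedge Mr\le\mathbf 1_{\{y\ne z\}}$. For
\eqref{eq:pert}, apply the gradient bound to $w(y)-w(y')$ and note that
$y\mapsto1\wedge M|y-z|$ is $M$-Lipschitz. \qed

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
Take a Brownian motion $B$ independent of $Y_n$ and the data, and realize the later Gaussian
variables as $\sqrt\eta\,\xi_{n+j+1}=B_{(j+1)\eta}-B_{j\eta}$. Let $(Z_t)$ be the diffusion
driven by $B$ with $Z_0=Y_n$, so that $Z_\tau\sim\mu_nP$. The noise cancels in
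$e_k:=Y_{n+k}-Z_{k\eta}$:
\[
e_k=\eta\sum_{j=0}^{k-1}\big(\hF(Y_{n+j},X_{n+j+1})-F(Y_{n+j})\big)
+\sum_{j=0}^{k-1}\int_{j\eta}^{(j+1)\eta}\big(F(Y_{n+j})-F(Z_s)\big)\,\md s .
\]
Put $J:=\ell^2\sqrt{A_0}$, which is at least $\sigma\sqrt d$. By Lemmas~\ref{lem:basic}
and~\ref{lem:mom}, both $\|\hF(Y_{n+j},X_{n+j+1})\|_2$ and $\|F(Z_s)\|_2$ are at most $J$. The
terms of the first sum are martingale differences, so that sum has $L^2$ norm at most
$J\sqrt k$. For $s\in[j\eta,(j+1)\eta]$,
\[
\|Y_{n+j}-Z_s\|_2\le\|e_j\|_2+\eta J+\sigma\sqrt{d\eta}\le\|e_j\|_2+2J\sqrt\eta .
\]
For $k\le T$ we have $k\eta\le2$, and therefore
\[
\|e_k\|_2\le(\sqrt2+4\ell)J\sqrt\eta+\ell\eta\sum_{j=0}^{k-1}\|e_j\|_2 .
\]
The discrete Gr\"onwall inequality gives
$\|e_T\|_2\le5\ell J\sqrt\eta\,(1+\ell\eta)^T\le C_0\sqrt\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:contr}}\label{app:contr}
Fix $y,z$, let $r=|y-z|$, and take $R$ and $(Z_t)$ from Lemma~\ref{lem:gir}. Couple
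$P(y,\cdot)$ and $P(z,\cdot)$ maximally, keeping their common mass on the diagonal. By
\eqref{eq:sand},
\[
\cW\big(P(y,\cdot),P(z,\cdot)\big)\le\int w\,\md\big|P(y,\cdot)-P(z,\cdot)\big|
\le\bE\big[|R-1|\,w(Z_\tau)\big]=:\Delta .
\]
In view of \eqref{eq:convex}, it suffices to prove $\Delta\le(1-\delta)\Phi(y,z)$.

\emph{Case $Mr<1$.} Here $\kappa r^2\le1$, so $\bE(R-1)^2\le e^{\kappa r^2}-1\le2\kappa r^2$.
By Lemma~\ref{lem:mom}, $\|w(Z_\tau)\|_2\le K+\cV(z)+A\le2w(z)$. The Cauchy--Schwarz
inequality and \eqref{eq:near} give
\[
\Delta\le3\sqrt\kappa\,r\,w(z)\le\tfrac12Mr\,w(z)\le\tfrac12\Phi(y,z),
\]
which is enough since $\delta\le1/2$.

\emph{Case $Mr\ge1$.} Here $\Phi(y,z)=2K+S$, where $S:=\cV(y)+\cV(z)\ge2$. Again by the
Cauchy--Schwarz inequality,
\[
1=(\bE R)^2\le\bE[R\wedge1]\;\bE[R(R\vee1)]\le\bE[R\wedge1]\;\bE[R+R^2]
\le2e^{\kappa r^2}\,\bE[R\wedge1].
\]
Put $\alpha:=1-e^{-c\tau}\in[c/2,1]$. Using $|R-1|=R+1-2(R\wedge1)$, $w\ge K$ and
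Lemma~\ref{lem:mom}, we obtain
\[
\Delta\le Pw(y)+Pw(z)-2K\,\bE[R\wedge1]
\le\Phi(y,z)-\big[\alpha(S-2A)+Ke^{-\kappa r^2}\big].
\]
If $S\ge4A$, the bracket is at least $\alpha S/2$. If $S<4A$, then $r^2\le2\ell S<8\ell A$, so
$Ke^{-\kappa r^2}\ge2A$ and the bracket is at least $\alpha S$. In both cases it is at least
$cS/4$. Since $\Phi(y,z)=2K+S\le2KS$, we have $cS/4\ge\delta\,\Phi(y,z)$, which completes the
proof. \qed

\end{document}
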